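# Are pairs enough for testing conditional independence under isotonicity?

Claude

*Autonomous unpublished manuscript*

## Abstract

The PairSwap-ICI test of $X\perp\!\!\!\perp Y\mid Z$ assumes that $X$ is stochastically increasing in $Z$, but uses this assumption only within disjoint pairs of observations. We determine how much can be lost in this way, for every partial order and with no model for the alternative. If a conditionally valid test detects an alternative from $n$ observations, then a PairSwap-ICI test detects it from $O(n)$, $O(n^2)$, $O(n^3)$ or $O(n^4)$ observations, according as $X$ is binary, ordinal, real or vector valued (with $Z$ nonatomic in the last two cases). Against all valid tests the exponents are $3/2$, $2$, $5$ and $6$. All eight exponents are sharp.

## 1 Introduction

Suppose that we wish to test whether $X\perp\!\!\!\perp Y\mid Z$ from $n$ independent copies of $(X,Y,Z)\sim P$. For continuous $Z$, no valid test has nontrivial power unless the null is restricted (Shah and Peters, 2020). Familiar restrictions are that $P_{X|Z}$ is known (Candès et al., 2018) or smooth (Kim et al., 2022). Hore, Soloff, Barber and Samworth (2025) introduced a shape constraint instead.

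Let $\mathcal Y,\mathcal Z$ be standard Borel spaces, with a measurable partial order $\preceq$ on $\mathcal Z$. Let $\mathcal X$ be a Borel subset of $\mathbb R$, or $\mathbb R^d$ with the coordinatewise order. Write $\mu\le_{\rm st}\nu$ if $\mu(U)\le\nu(U)$ for all Borel upper sets $U$.

**Assumption 1.** *For all $z\preceq z'$ in a set of probability one, $P_{X|Z=z}\le_{\rm st}P_{X|Z=z'}$.*

The null hypothesis is
$$H_0^{\rm ICI}:\quad X\perp\!\!\!\perp Y\mid Z,\ \text{ and Assumption 1 holds.}$$
Their PairSwap-ICI test matches observations with comparable $Z$ values and swaps the $X$ values within pairs. The null may impose $\binom n2$ inequalities on the sample, and the test uses at most $n/2$ of them. We ask how much power lies in the rest.

### 1.1 Our contribution

Fix $\alpha,\beta>0$ with $\gamma:=1-\alpha-\beta>0$. Throughout, $c$ and $C$ denote positive constants depending only on $(\alpha,\beta)$. A test is *valid* if it has level $\alpha$ under every null distribution, and *conditionally valid* if this remains true given the *design* $(\mathbf Y,\mathbf Z)=(Y_i,Z_i)_{i\le n}$. For an alternative $P$, let
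$$n_{\rm all}\le n_{\rm cond}\le n_{\rm pair}$$
be the smallest sample sizes at which power $1-\beta$ is achieved by a valid test, a conditionally valid test and a PairSwap-ICI test, respectively.

**Theorem 1.** *For every partial order and every $P$, the following bounds on $n_{\rm pair}$ hold.*

| | Setting | Against conditionally valid tests | Against all valid tests |
|---|---|---|---|
| (a) | $\mathcal X\subseteq\mathbb R$, and the laws $P_{X\mid Y,Z}$ are totally ordered by likelihood ratio | $Cn_{\rm cond}$ | $Cn_{\rm all}^{3/2}$ |
| (b) | $\mathcal X\subset\mathbb R$ has $K$ points | $CK^2n_{\rm cond}^2$ | $CK^2n_{\rm all}^2$ |
| (c) | $\mathcal X\subseteq\mathbb R$, $Z$ nonatomic | $Cn_{\rm cond}^3$ | $Cn_{\rm all}^5$ |
| (d) | $\mathcal X=\mathbb R^d$, $Z$ nonatomic | $Cn_{\rm cond}^4$ | $Cn_{\rm all}^6$ |

*No exponent of $n_{\rm cond}$ or $n_{\rm all}$ can be lowered. This is so even for alternatives satisfying Assumption 1, with $X$ binary in (a), $K=3$ in (b) and $d=2$ in (d).*

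Setting (a) covers all binary responses, one-parameter natural exponential families, and location models with log-concave noise. There, pairs are optimal among conditionally valid tests up to a constant that does not depend on the partial order. A polynomial loss appears with three categories. For ordinal $X$, scalar $Z$ and alternatives satisfying Assumption 1, Section 5 gives a modified test that avoids it.

**Remark 1.** All three tests may be tuned to $P$. Thus our upper bounds concern oracle choices of matching and kernels, while our lower bounds apply to every implementation.

### 1.2 Background: pair swaps and earlier work

A *matching* is a collection of disjoint pairs $(i_\ell,j_\ell)$, $\ell\le L$, with $Z_{i_\ell}\preceq Z_{j_\ell}$. A PairSwap-ICI test uses the design to choose a matching and kernels $\psi_\ell$ that are *anti-monotone*: $\psi_\ell(x,x')-\psi_\ell(x',x)$ is nondecreasing in $x$ and nonincreasing in $x'$. With $T(\mathbf x)=\sum_\ell\psi_\ell(x_{i_\ell},x_{j_\ell})$, it rejects when
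$$p=2^{-L}\sum_{\mathbf s\in\{\pm1\}^L}\mathbb 1\{T(\mathbf X^{\mathbf s})\ge T(\mathbf X)\}\tag{1}$$
is at most $\alpha$. Here $\mathbf X^{\mathbf s}$ swaps the pairs with $s_\ell=-1$. For independent $X_i\sim Q_i$, the argument of Hore et al. (2025) shows that
$$Q_{i_\ell}\le_{\rm st}Q_{j_\ell}\text{ for all }\ell\quad\Longrightarrow\quad\mathbb P\{p\le\alpha\}\le\alpha.\tag{2}$$
Indeed, $p$ is nonincreasing in $X_{i_\ell}$ and nondecreasing in $X_{j_\ell}$. Replacing both laws in each pair by their average can therefore only raise the rejection probability, and it makes the swaps measure preserving.

The closest earlier results are in the same paper. For regression models and scalar $Z$, it relates the power of oracle matching to the distance from the regression function to the isotonic functions, and it gives hardness bounds in terms of the population version of that distance. Its 2026 revision also extends the test to multivariate $X$. Under smoothness rather than isotonicity, Chen, Hore and Barber (2026) show that local permutation tests with bins of size two lose only a constant factor against a likelihood ratio oracle, subject to regularity conditions. We know of no earlier comparison for $H_0^{\rm ICI}$ that covers arbitrary alternatives or exhibits a polynomial loss.

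Comparing distance to monotonicity with matchings of violating pairs is standard for real-valued functions (Fischer et al., 2002; Berman, Raskhodnikova and Yaroslavtsev, 2014), and our treatment of (a) and (b) adapts that idea. Setting (c) needs a different argument, because corrections to distributions accumulate along chains.

## 2 Two measures of signal strength

Write $\mu(g)=\int g\,d\mu$ and $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. Recall that $\mathrm d_{\rm TV}\le H$ and $H^2\le2\mathrm d_{\rm TV}$. Also, $H^2$ is jointly convex, is subadditive over products, and does not increase under measurable maps.

Define the *directed Hellinger distance* $\rho$ by
$$\rho^2(\mu,\nu)=\sup_g\,\{2-\mu(1/g)-\nu(g)\},\tag{3}$$
where $g$ ranges over nondecreasing Borel functions bounded away from $0$ and $\infty$. Without monotonicity the supremum is $H^2(\mu,\nu)$, approached by truncations of $\sqrt{d\mu/d\nu}$. The following properties result.

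- **(R1)** If $\mu\le_{\rm st}\mu'$ and $\nu'\le_{\rm st}\nu$, then $\rho(\mu,\nu)\le\rho(\mu',\nu')\le H(\mu',\nu')$.
- **(R2)** If the likelihood ratio $d\mu/d\nu\in[0,\infty]$ is nondecreasing, then $\rho(\mu,\nu)=H(\mu,\nu)$.
- **(R3)** Applying a nondecreasing map to both laws does not increase $\rho$. Nor does mixing both with the same amount of a common law.
- **(R4)** $\mu(U)-\nu(U)\le\rho(\mu,\nu)$ for upper sets $U$. To see this, apply the map $\mathbb 1_U$ and use (R2).

Let $P_i$ be the law of $X$ given $(Y,Z)=(Y_i,Z_i)$, and put $\rho_{ij}=\rho(P_i,P_j)$. Call a tuple of laws $(Q_i)$ on $\mathcal X$ *isotonic* if $Q_i\le_{\rm st}Q_j$ whenever $Z_i\preceq Z_j$. Define
$$W_n=\max_{\text{matchings }M}\sum_{(i,j)\in M}\rho_{ij}^2,\qquad D_n=\inf_{(Q_i)\text{ isotonic}}\sum_{i=1}^nH^2(P_i,Q_i).$$
By inner regularity, (3) may be restricted to rational step functions built from finite unions of rational orthants. This family is countable, so $W_n$ and the choices of $g$ below are measurable.

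### 2.1 $W_n$ governs the power of pair swaps

**Proposition 2.** *(i) Some PairSwap-ICI test has $\mathbb E[p\mid\mathbf Y,\mathbf Z]\le e^{-W_n/5}$.*

*(ii) If $\mathcal X\subseteq\mathbb R$, every PairSwap-ICI test has $\mathbb P\{p\le\alpha\mid\mathbf Y,\mathbf Z\}\le\alpha+\sqrt{W_n}$.*

*Proof.* Part (ii) is proved in Appendix A. For (i), take an optimal matching. For each pair choose $g_\ell$ whose value $v_\ell\in[0,2]$ in (3) is at least $\frac45\rho_{i_\ell j_\ell}^2$, and set $\psi_\ell(x,x')=\log g_\ell(x)-\log g_\ell(x')$. Bounding each indicator in (1) by $e^{(T(\mathbf X^{\mathbf s})-T(\mathbf X))/2}$ gives
$$p\le\prod_\ell\frac12\Big(1+\frac{g_\ell(X_{j_\ell})}{g_\ell(X_{i_\ell})}\Big).$$
The factors are conditionally independent. Since $P_{i_\ell}(1/g_\ell)\,P_{j_\ell}(g_\ell)\le(1-v_\ell/2)^2\le1-v_\ell/2$, the $\ell$th factor has mean at most $1-v_\ell/4$. $\square$

**Corollary 3.** *If $\mathbb P\{W_m\ge w\}\ge q$ with $w,q\in(0,1]$, then $n_{\rm pair}\le Cm/(qw)$.*

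*Proof.* Splitting the sample into batches shows that $W_{Rm}$ is at least a sum of $R$ independent copies of $W_m$. Also $\mathbb Ee^{-W_m/5}\le1-qw/6$. By Markov's inequality, the test in (i) with $Rm$ observations has Type II error at most $\alpha^{-1}e^{-Rqw/6}$. $\square$

### 2.2 $D_n$ limits the power of every valid test

The second case below uses the device of resampling from a larger sample, as in Barber (2020) and Kim et al. (2022).

**Proposition 4.** *Let either $m=n=n_{\rm cond}<\infty$, or $n=n_{\rm all}<\infty$ and $m=\lceil n^2/\gamma\rceil$. Then $D_m\ge\gamma^2m/(16n)$ on an event of probability at least $\gamma/4$.*

*Proof.* Fix a design of size $m$ and an isotonic tuple $(Q_i)$. Let $\hat Q$ be the law obtained by drawing $I$ uniformly from $[m]$, setting $(Y,Z)=(Y_I,Z_I)$ and drawing $X\sim Q_I$. Tied $Z_i$ have equal $Q_i$, so $\hat Q$ is null. Define $\hat P$ likewise from $(P_i)$.

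In the first case, let $\Pi$ be the conditional power of a test attaining $n_{\rm cond}$. The design has positive probability under $\hat Q^n$, so at this design the test has level $\alpha$ under $\bigotimes_iQ_i$.

In the second case, let $\Pi$ be the rejection probability under $\hat P^n$ of a test attaining $n_{\rm all}$. Here $H^2(\hat P^n,\hat Q^n)\le\frac nm\sum_iH^2(P_i,Q_i)$. With probability at least $1-\gamma/2$ the $n$ resampled indices are distinct. Given this, and averaging over the design, the resample has law $P^n$.

In both cases, therefore, $\Pi\le\alpha+\sqrt{nD_m/m}$ and $\mathbb E\Pi\ge\alpha+\gamma/2$. The latter gives $\mathbb P\{\Pi\ge\alpha+\gamma/4\}\ge\gamma/4$. $\square$

## 3 Power analysis

It remains to turn a tuple with small pairwise violations into a nearby isotonic tuple. The following deterministic result is proved in Appendix B.

**Theorem 5.** *In settings (a)–(d), respectively, every design satisfies*
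$$D_n\le2W_n,\qquad D_n^2\le8K^2nW_n,\qquad D_n\le4n^2W_n,\qquad D_n^2\le8n^3W_n,$$
*provided in (c) and (d) that the $Z_i$ are distinct.*

*Proof of the upper bounds in Theorem 1.* Take $(m,n)$ as in Proposition 4. With probability at least $\gamma/4$, Theorem 5 bounds $W_m$ below in the four settings by
$$\frac{cm}{n},\qquad\frac{cm}{K^2n^2},\qquad\frac c{mn},\qquad\frac c{mn^2}.$$
Corollary 3, with $m=n$ or $m\asymp n^2$, now gives every entry except the exponent $3/2$.

For that entry, $W_m\ge cn$ with probability at least $\gamma/4$. Retain each observation independently with probability $n^{-1/2}$. Given the design, the surviving weight of an optimal matching has mean $W_m/n$ and variance at most $2W_m/n$. By the Paley–Zygmund inequality, this weight is at least $c$ with probability at least $c$. The number retained is independent of the data and has mean at most $Cn^{3/2}$. Adding observations cannot decrease $W$, so Markov's inequality gives some $m'\le Cn^{3/2}$ with $\mathbb P\{W_{m'}\ge c\}\ge c$. Apply Corollary 3. $\square$

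The loss in setting (c) cannot be removed by passing to blocks of bounded size.

**Corollary 6.** *In setting (c), suppose that a test uses the design to form disjoint blocks of size at most $b$, and has level $\alpha$ under every tuple that is isotonic within each block. To attain power $1-\beta$, it needs at least $c\,n_{\rm pair}/b^2$ observations.*

*Proof.* Applying Theorem 5 to each block bounds the conditional power by $\alpha+2b\sqrt{W_n}$. Hence $W_n\ge c/b^2$ with probability at least $\gamma/2$, and Corollary 3 applies. $\square$

## 4 The exponents are attained

Each example is indexed by a large integer $k$ and satisfies Assumption 1. Each partial order embeds in $\mathbb R$ or $\mathbb R^2$. In all four, $Y$ is uniform on two values and independent of $Z$.

**Example A (binary).** Let $\mathcal Z$ consist of an antichain $\mathcal A$ of $k^4$ points, a point $z_-$ below it and a point $z_+$ above it. Give these three parts probability $1/3$ each, spread uniformly on $\mathcal A$. Let $X,Y\in\{\pm1\}$, with $\mathbb E[X\mid Y,Z]$ equal to $\pm1/k$ at $z_\pm$ and to $Y/k$ on $\mathcal A$.

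**Example B (a rare middle category).** Let $Z\sim{\rm Unif}[0,1]$, $Y\in\{0,1\}$ and $\mathcal X=\{-1,0,1\}$. Given $(Y,Z)$, let $X=0$ with probability $Y/k$, and otherwise let $X$ be a fair sign.

**Example C (a linear model with rounded noise).** Let $Z\sim{\rm Unif}[-1,2)$, $Y\in\{0,1\}$ and
$$X=Y+\zeta,\qquad\zeta=2\lfloor kN\rfloor,$$
where $N$ is an independent standard Gaussian. Write $I_-=[-1,0)$, $I_0=[0,1)$ and $I_+=[1,2)$.

**Example D (bivariate).** Add a fourth unit interval $I_*$, placed above $I_-$, below $I_+$ and incomparable with $I_0$. Let $Z$ be uniform on the four intervals, and set
$$X=(V,V')=\begin{cases}(\zeta,\,-\mathbb 1\{\zeta\ge0\})&Z\in I_-,\\(\zeta+Y,\,0)&Z\in I_0,\\(\zeta,\,\mathbb 1\{\zeta<0\}-\mathbb 1\{\zeta\ge0\})&Z\in I_*,\\(\zeta+1,\,\mathbb 1\{\zeta<0\})&Z\in I_+.\end{cases}$$

**Theorem 7.** *As $k\to\infty$, the sample sizes have the following exact orders.*

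| Example | $n_{\rm pair}$ | $n_{\rm cond}$ | $n_{\rm all}$ |
|---|---|---|---|
| A | $k^3$ | $k^3$ | $k^2$ |
| B | $k^2$ | $k$ | $k$ |
| C | $k^2$ | $k^{2/3}$ | $k^{2/5}$ |
| D | $k^2$ | $k^{1/2}$ | $k^{1/3}$ |

This result, proved in Appendix C, completes the proof of Theorem 1.

In Example C, the parity of $X$ equals $Y$. A null distribution can imitate this only by moving $X$ up a unit each time $Y$ changes along the $Z$ axis. One pair sees a unit shift against noise of size $k$. The whole sample forces a drift of order $n$, which is visible once $n\gg k/\sqrt n$. A test that need not be conditionally valid can use coincidences in the sample to certify a drift of order $n^2$. In Example D, the second coordinate lowers the smallest visible drift from $k/\sqrt n$ to $k/n$.

**Remark 2.** Nonatomicity cannot be dropped from (c) or (d). If $Z$ is made constant in Example C, then still $n_{\rm pair}\ge ck^2$, whereas a permutation test of $Y$ against the parity of $X$ needs $O(1)$ observations.

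## 5 Swapping neighbors with an arbitrary statistic

Let $\mathcal Z\subseteq\mathbb R$ and $\mathcal X=[K]$ with $K\ge2$. Sort the observations by $Z$, breaking ties by index, and match positions $(2\ell-1,2\ell)$. Compute (1) with *any* function $T$ chosen from the design. For instance, $T$ may be the fit of a model trained on the full sample and retrained after each swap. Chen et al. (2026) bound the excess Type I error of such tests additively. Isotonicity gives a multiplicative bound, with factor $e$ for binary $X$.

**Theorem 8.** *Under $H_0^{\rm ICI}$, we have $\mathbb P\{p\le t\mid\mathbf Y,\mathbf Z\}\le e^{2K-3}\,t$ for all $t\in[0,1]$.*

*Proof.* We use a maximal likelihood envelope, in the spirit of Shtarkov (1987). For a pair with mass functions $a\le_{\rm st}b$, replace $a(x)b(x')$ by $\max\{a(x)b(x'),a(x')b(x)\}$. The resulting product measure is swap invariant and is at least the law of $\mathbf X$. On each swap orbit, at most a fraction $t$ of the points have $p\le t$. The probability in question is therefore at most $t$ times the total mass, which is
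$$\prod_\ell(1+\|a_\ell\wedge b_\ell\|),\qquad\text{where }\|a\wedge b\|=\sum_{x<x'}|a(x)b(x')-a(x')b(x)|.$$
Put $f=(a+b)/2$ and $u_x=\sum_{y>x}(b(y)-a(y))\ge0$, so that $b-a=\sum_{x<K}u_x(\delta_{x+1}-\delta_x)$. Then
$$\|a\wedge b\|=\|f\wedge(b-a)\|\le\sum_{x<K}u_x\{2-f(x)-f(x+1)\}\le2\sum_{x<K}u_x-u_1f(1)-u_{K-1}f(K).$$
The right side equals $\Gamma(b)-\Gamma(a)$, where $\Gamma(a)=2\sum_xx\,a(x)+\frac12a(1)^2-\frac12a(K)^2$. In particular, $\Gamma$ is nondecreasing for $\le_{\rm st}$. Telescoping gives $\sum_\ell\|a_\ell\wedge b_\ell\|\le\Gamma(\delta_K)-\Gamma(\delta_1)=2K-3$. $\square$

Rejecting when $p\le\alpha e^{3-2K}$ is thus conditionally valid. With a suitable statistic, this test is within a factor $CK$ of the best valid test.

**Theorem 9.** *In this setting, let the alternative $P$ satisfy Assumption 1. Let $P^\circ$ draw $(Y,Z)\sim P_{Y,Z}$ and then $X\sim P_{X|Z}$, and put $\Delta=H(P,P^\circ)$. Then*
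$$\gamma^2/\Delta^2\le n_{\rm all}\le n_{\rm cond}\le CK/\Delta^2,$$
*and the test above attains the last bound for a suitable $T$.*

*Proof.* The first inequality holds because $P^\circ$ is null. For the last, repeat the proof of Proposition 2(i) without requiring $g_\ell$ to be monotone. This gives $\mathbb E[p\mid\mathbf Y,\mathbf Z]\le\prod e^{-H^2(P_i,P_j)/5}$, the product being over matched pairs.

Let $\bar P_i=P_{X|Z=Z_i}$ and $\theta(Z_i)=\mathbb E[H^2(P_i,\bar P_i)\mid Z_i]$, so that $\mathbb E\theta(Z)=\Delta^2$. Convexity and the triangle inequality give
$$\mathbb E[H^2(P_i,P_j)\mid\mathbf Z]\ge\mathbb E[H^2(P_i,\bar P_j)\mid\mathbf Z]\ge\tfrac12\theta(Z_i)-H^2(\bar P_i,\bar P_j),$$
and the same holds with $i,j$ exchanged. By Assumption 1, the $K-1$ tail probabilities telescope, so $\sum H^2(\bar P_i,\bar P_j)\le2(K-1)$. Using $e^{-u/5}\le1-u/7$ on $[0,2]$, and allowing for one unmatched point, we obtain
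$$\mathbb E[p\mid\mathbf Z]\le\exp\Big(\frac{2K}7-\frac1{28}\sum_{i=1}^n\theta(Z_i)\Big).$$
Since $0\le\theta\le2$, it follows that $\mathbb Ep\le\exp(2K/7-cn\Delta^2)$. Markov's inequality finishes the proof. $\square$

## 6 Discussion

Whether disjoint pairs capture the information in a stochastic monotonicity constraint depends on the response. Against conditionally valid tests they do so under likelihood ratio ordering, and otherwise the worst-case loss is an exact power. Several questions remain.

- *Scalar confounders.* Examples A and D use incomparable values of $Z$. What are the sharp exponents in (a) and (d) when $\mathcal Z$ is totally ordered?
- *Adaptation.* The tests attaining our bounds know $P$. For which classes of alternatives can one test match them?
- *Continuous responses.* The correction in Theorem 8 grows with $K$. Is there a comparably simple test for real $X$ that exploits the drift in Example C?

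## A Distortions and the proof of Proposition 2(ii)

**Notation.** A *distortion* is an increasing bi-Lipschitz bijection $\phi$ of $[0,1]$. Distortions are closed under composition and finite maxima. For a law $\nu$ on $\mathbb R$, let $\phi[\nu]$ be the law with survival function $x\mapsto\phi(\nu(x,\infty))$. Write $\|\cdot\|$ for the $L^2[0,1]$ norm.

The map sending $t$ to the $(1-t)$-quantile of $\nu$ carries $dt$ to $\nu$ and $\phi'(t)\,dt$ to $\phi[\nu]$. Hence $\phi[\nu]\ll\nu$ and
$$H(\nu,\phi[\nu])\le\|\sqrt{\phi'}-1\|.\tag{4}$$
The next lemma uses the concave majorant construction of order restricted inference (Robertson, Wright and Dykstra, 1988).

**Lemma A.1.** *If $\nu/B\le\mu\le B\nu$ for some $B<\infty$, then there is a distortion $\phi$ with $\mu\le_{\rm st}\phi[\nu]$ and $\|\sqrt{\phi'}-1\|\le\rho(\mu,\nu)$.*

*Proof.* Let $\mathcal R$ be the set of points $(\nu(U),\mu(U))$, as $U$ ranges over upper sets of $\mathbb R$. It is compact, since any sequence of such sets has a monotone subsequence. Let $\phi$ be its least concave majorant. The set $\mathcal R$ contains $(0,0)$ and $(1,1)$ and lies below $\min\{Bt,1-(1-t)/B\}$. Thus $\phi$ is a distortion, and $\mu\le_{\rm st}\phi[\nu]$ by construction.

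The contact set $\mathcal T=\{t:(t,\phi(t))\in\mathcal R\}$ is closed, and $\phi$ is affine on each complementary interval. Take $0=t_0<\dots<t_r=1$ in $\mathcal T$, with corresponding upper sets $\emptyset=U_0\subset\dots\subset U_r=\mathbb R$. Let $\tilde\phi$ interpolate $\phi$ linearly at these points. On $U_i\setminus U_{i-1}$, let $g$ be the square root of the $i$th slope of $\tilde\phi$. Concavity makes $g$ nondecreasing, and
$$\mu(1/g)=\nu(g)=\int_0^1\sqrt{\tilde\phi'}.$$
Let the points increase to a dense subset of $\mathcal T$. Then $\tilde\phi\to\phi$, so by concavity $\tilde\phi'\to\phi'$ almost everywhere. Bounded convergence gives $\rho^2(\mu,\nu)\ge2-2\int\sqrt{\phi'}=\|\sqrt{\phi'}-1\|^2$. $\square$

To meet the hypothesis of the lemma, we use
$$P_i^\varepsilon=(1-\varepsilon)P_i+\frac\varepsilon n\sum_jP_j.\tag{5}$$
These laws have bounded likelihood ratios and converge to $P_i$ in total variation as $\varepsilon\downarrow0$. By (R3), they do not increase any $\rho_{ij}$.

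*Proof of Proposition 2(ii).* In each matched pair $(i,j)$, replace $P_j^\varepsilon$ by the law $\phi[P_j^\varepsilon]\ge_{\rm st}P_i^\varepsilon$ of Lemma A.1. By (4), this changes $\bigotimes_iP_i^\varepsilon$ by at most $\sqrt{W_n}$ in total variation. Apply (2) and let $\varepsilon\downarrow0$. $\square$

## B Proof of Theorem 5

### B.1 Settings (a) and (b)

Build a matching greedily, in decreasing order of $\rho_{ij}$. Let $a_i$ be the $\rho$ value of the pair containing $i$, or zero if there is none. Then
$$\sum_ia_i^2\le2W_n,\qquad\rho_{ij}\le\max(a_i,a_j)\ \text{ whenever }Z_i\preceq Z_j.\tag{6}$$

In (a), the $P_i$ are totally ordered by $\le_{\rm st}$, and (R2) gives $\rho_{ij}=H(P_i,P_j)$ whenever $P_i\ge_{\rm st}P_j$. Let $L_i$ be the smallest of $P_1,\dots,P_n$ within Hellinger distance $a_i$ of $P_i$. Let $Q_j$ be the largest $L_i$ with $Z_i\preceq Z_j$. This tuple is isotonic, so it suffices to show that $H(P_j,Q_j)\le a_j$.

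If $Q_j\le_{\rm st}P_j$, then $L_j\le_{\rm st}Q_j$ and (R1) give $H(P_j,Q_j)=\rho(P_j,Q_j)\le H(P_j,L_j)\le a_j$. Otherwise $P_j<_{\rm st}Q_j=L_i\le_{\rm st}P_i$ for some $i$ with $Z_i\preceq Z_j$. Minimality of $L_i$ forces $\rho_{ij}=H(P_i,P_j)>a_i$, so $\rho_{ij}\le a_j$ by (6). Hence $H(Q_j,P_j)=\rho(Q_j,P_j)\le\rho_{ij}\le a_j$.

In (b), take $\mathcal X=[K]$ and $S_i(x)=P_i(x,\infty)$. Define an isotonic tuple by
$$Q_j(x,\infty)=\max_{i:\,Z_i\preceq Z_j}(S_i(x)-a_i)_+,\qquad x=1,\dots,K-1.$$
By (R4) and (6), the right side is within $a_j$ of $S_j(x)$. Hence $H^2(P_j,Q_j)\le2Ka_j$, and Cauchy–Schwarz gives $D_n\le2K\sqrt{2nW_n}$. $\square$

### B.2 Setting (c)

The distinct $Z_i$ make $[n]$ a partially ordered set. Call $e=(u,v)$ an *edge* if $u\prec v$ with nothing strictly between them. Paths follow edges upward and may have length zero. We first show that a random path cannot spread over too many edges.

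**Lemma B.1.** *If a random path uses each edge $e$ with probability $f_e$, then $\sum_e\rho_e\sqrt{f_e}\le2\sqrt{nW_n}$.*

*Proof.* Discard edges with $f_e=0$. Let $f_u$ be the probability of visiting $u$, and put $x_{uv}=\min(f_u,f_v)$ on edges and zero elsewhere.

The out-neighbors of a vertex form an antichain, which a path visits at most once. The same holds for in-neighbors. Thus all row and column sums of $x$ are at most one. Any such nonnegative matrix is a convex combination of partial permutation matrices (Mirsky, 1959). Each of these is here a union of disjoint paths, and hence of two matchings. Therefore $\sum_ex_e\rho_e^2\le2W_n$. Moreover,
$$\sum_e\frac{f_e}{x_e}\le\sum_{(u,v)}\Big(\frac{f_{uv}}{f_u}+\frac{f_{uv}}{f_v}\Big)\le2n.$$
Apply Cauchy–Schwarz. $\square$

By (5) and the continuity of $D_n$ in $(P_i)$, we may assume bounded likelihood ratios.

**Step 1: an isotonic tuple.** For each edge $e=(u,v)$, Lemma A.1 gives $\phi_e$ with $P_u\le_{\rm st}\phi_e[P_v]$ and $\|\sqrt{\phi_e'}-1\|\le\rho_e$. For a path $\pi=(v_0,\dots,v_r)$ put $\phi_\pi=\phi_{v_0v_1}\circ\dots\circ\phi_{v_{r-1}v_r}$, which is the identity if $r=0$. Define
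$$\Phi_j=\max_{\pi\text{ ending at }j}\phi_\pi,\qquad Q_j=\Phi_j[P_j].$$
For an edge $(i,j)$ we have $\Phi_i\circ\phi_{ij}\le\Phi_j$, so $Q_i\le_{\rm st}(\Phi_i\circ\phi_{ij})[P_j]\le_{\rm st}Q_j$. The tuple is therefore isotonic.

**Step 2: a pointwise bound.** Fix $j$. For $v\preceq j$, let $\Psi_v$ be the maximum of $\phi_\pi$ over paths from $v$ to $j$. For an edge $e=(u,v)$ with $v\preceq j$, put
$$r_e=\Big|\sqrt{(\phi_e\circ\Psi_v)'}-\sqrt{\Psi_v'}\Big|.$$
A change of variables gives $\|r_e\|=\|\sqrt{\phi_e'}-1\|\le\rho_e$.

For $t\in[0,1]$, let $\pi(t)$ be the first path, in a fixed enumeration, that attains $\Phi_j(t)$. Distortions are strictly increasing, so each terminal segment of $\pi(t)$ is optimal for its starting vertex. Thus $\Phi_j(t)=\Psi_{v_0}(t)$ for the first vertex $v_0$, and $\Psi_u(t)=(\phi_{uv}\circ\Psi_v)(t)$ for each edge $(u,v)$ of $\pi(t)$.

Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree, and only finitely many functions are involved. Since $\Psi_j'=1$, telescoping along $\pi(t)$ yields
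$$h(t):=\Big|\sqrt{\Phi_j'(t)}-1\Big|\le\sum_{e\in\pi(t)}r_e(t)\qquad\text{for almost every }t.$$

**Step 3: averaging over paths.** Suppose that $\|h\|>0$. Draw $\tau$ from the density $h^2/\|h\|^2$, and let $f_e=\mathbb P\{e\in\pi(\tau)\}$. By Step 2, Cauchy–Schwarz and Lemma B.1,
$$\|h\|^2\le\sum_e\int_0^1h(t)r_e(t)\mathbb 1\{e\in\pi(t)\}\,dt\le\|h\|\sum_e\rho_e\sqrt{f_e}\le2\|h\|\sqrt{nW_n}.$$
By (4), $H^2(P_j,Q_j)\le\|h\|^2\le4nW_n$. Summing over $j$ proves the claim. $\square$

### B.3 Setting (d)

Clipping coordinates to $[-R,R]$ does not increase $W_n$, and the clipped laws converge in total variation as $R\to\infty$. We may thus assume that all $P_i$ are supported in a cube, with least point $x_-$ and greatest point $x_+$.

Let $t_j$ be the largest sum of $\rho$ values between consecutive elements of a chain ending at $j$, and put $t=\max_jt_j$. These consecutive pairs form two matchings, so $t\le\sqrt{2nW_n}$. It suffices to show that $D_n\le2nt$, which is trivial if $t>1$. Otherwise set
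$$Q_j=(1-t)P_j+t_j\delta_{x_+}+(t-t_j)\delta_{x_-},$$
so that $H^2(P_j,Q_j)\le2t$.

An upper set $U$ that contains $x_-$ or omits $x_+$ has the same probability under every $Q_j$. For any other upper set and $i\prec j$, (R4) gives $Q_j(U)-Q_i(U)\ge-\rho_{ij}+t_j-t_i\ge0$. Hence the tuple is isotonic. $\square$

## C Proof of Theorem 7

We bound $n_{\rm pair}$ from below and construct tests that bound $n_{\rm cond}$ and $n_{\rm all}$ from above. The remaining inequalities follow from $n_{\rm all}\le n_{\rm cond}\le n_{\rm pair}$ and the upper bounds in Theorem 1.

Put $\delta=\min(\alpha,\beta/2)$. We use the following fact (Paninski, 2008; Diakonikolas et al., 2018). For each $\epsilon>0$ there is a *uniformity test* on $J$ symbols that, given at least $C_{\epsilon,\delta}\sqrt J$ independent draws, accepts the uniform law with probability at least $1-\delta$. It accepts any law at total variation distance at least $\epsilon$ from uniform with probability at most $\delta$.

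Below, $A$ is a sufficiently large constant, fixed before $k\to\infty$.

### C.1 Lower bounds for pair swaps

Let $R_\pm$ be the laws on $\{\pm1\}$ with means $\pm1/k$. In Examples A and B, every $P_i$ lies stochastically between $R_-$ and $R_+$, so $\rho_{ij}^2\le H^2(R_+,R_-)\le2/k^2$. In B this gives $W_n\le n/k^2$. In A only pairs with $Z_i=Z_j\in\mathcal A$ contribute, so $\mathbb EW_n\le n^2/k^6$. Proposition 2(ii) gives the claims.

In Examples C and D, a matched pair violates the hypothesis of (2) only if $P_i$ and $P_j$ are the laws of $\zeta+1$ and $\zeta$ (with second coordinate zero in D). Replacing $\zeta$ by $\zeta+2$ in $P_j$ restores the order. The squared Hellinger cost is at most
$$H^2\big(\mathcal N(0,1),\mathcal N(1/k,1)\big)\le1/(4k^2).$$
The power is therefore at most $\alpha+\sqrt{n/(8k^2)}$.

### C.2 Tests for Examples A and B

In B, the event $\{X=0,Y=0\}$ has probability zero under $P$ and $1/(4k)$ under $P^\circ$. Thus $\Delta^2\ge1/(4k)$, and Theorem 9 gives $n_{\rm cond}\le Ck$.

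In A, take $n=\lceil Ak^2\rceil$ and reject when all of the following hold.

1. Each of $z_-$, $z_+$ and $\mathcal A$ receives at least $n/4$ observations.
2. The sample mean of $X$ is at most $2/k$ at $z_+$ and at least $-2/k$ at $z_-$.
3. The sample mean of $XY$ on $\mathcal A$ is at least $1/(2k)$.
4. The uniformity test with $\epsilon=1/24$ accepts the pairs $(Y_i,Z_i)$ with $Z_i\in\mathcal A$.

Chebyshev's inequality and the stated fact give power at least $1-\beta$.

Under a null, condition on which of the three parts contains each $Z_i$, and suppose that the rejection probability exceeds $\alpha$. By Chebyshev's inequality and Assumption 1, conditions 2 and 3 force $|\mathbb E[X\mid Z]|\le3/k$ on $\mathcal A$ and $\mathbb E[XY\mid Z\in\mathcal A]\ge1/(4k)$. Conditional independence then gives
$$\mathbb E\big[\,|\mathbb E[Y\mid Z]|\;\big|\;Z\in\mathcal A\big]\ge1/12.$$
Given $Z\in\mathcal A$, the event $\{Y=\operatorname{sign}\mathbb E[Y\mid Z]\}$, with $\operatorname{sign}0=1$, therefore has probability at least $1/2+1/24$. Its uniform probability is $1/2$. So condition 4 has probability at most $\alpha$, a contradiction.

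### C.3 Certifying a drift

An *$(s,\eta)$-ladder* is a sequence $\nu_1\le_{\rm st}\dots\le_{\rm st}\nu_{2s}$ of laws on $\mathbb R$ with the following property. For each $t\le s$, one of $\nu_{2t-1},\nu_{2t}$ gives mass at least $1-\eta$ to the even integers, and the other does so to the odd integers.

Suppose that $\nu_-\le_{\rm st}\nu_1$ and $\nu_{2s}\le_{\rm st}\nu_+$. Couple all these laws by quantiles, as $\xi_-\le\xi_1\le\dots\le\xi_{2s}\le\xi_+$. Each event $\{\xi_{2t}<\xi_{2t-1}+1\}$ has probability at most $2\eta$. Markov's inequality for the number of such events gives
$$\mathbb P\{\xi_+\ge\xi_-+s/2\}\ge1-4\eta.\tag{7}$$

**Lemma C.1.** *Consider $r\ge C$ observations $(V_i,Y_i,Z_i)\in\mathbb R\times\{0,1\}\times[0,1)$, with $V$ in the role of $X$, and put $\eta=16\log(1/\delta)/r$. There are events $E_1,E_2$ with the following properties.*

*(i) Each has probability at least $1-\delta$ for i.i.d. data with $(Y,Z)$ uniform and $V\in Y+2\mathbb Z$.*

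*(ii) If $E_1$ has probability above $\delta$ under a fixed design and an isotonic tuple, then the tuple contains an $(\lfloor r/10\rfloor,\eta)$-ladder.*

*(iii) If $E_2$ has probability above $\delta$ under a null $Q$, then the laws $Q_{V|Z=z}$, with $z$ restricted to any set of probability one, contain an $(\lfloor cr^2\rfloor,\eta)$-ladder.*

*Proof.* Both events require $V_i\in Y_i+2\mathbb Z$ for all $i$. The event $E_1$ also requires that, after sorting by $Z$, at least $r/5$ of the disjoint neighbor pairs have unequal $Y$ values. For $E_2$, put $s=\lfloor cr^2\rfloor$ and cut $[0,1)$ into $2s$ equal cells. We require that the uniformity test with $\epsilon=1/8$ accept the symbols $(\text{cell of }Z_i,\,Y_i)$. For small $c$ and large $r$, (i) holds and $\eta\le1/32$.

For (ii), let $\varepsilon_i=Q_i\{V\notin Y_i+2\mathbb Z\}$. Since $\prod_i(1-\varepsilon_i)>\delta$, we have $\sum_i\varepsilon_i\le\log(1/\delta)$. At most $r/16$ indices have $\varepsilon_i>\eta$. Discarding their pairs leaves at least $r/10$ pairs with unequal $Y$ values, and these form a ladder.

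For (iii), let $\varepsilon(z)=Q\{V\notin Y+2\mathbb Z\mid Z=z\}$. In the same way, $\mathbb E\varepsilon(Z)\le\eta/16$. Restrict $z$ to the given set of probability one, intersected with the set in Assumption 1. Call such a point *good* if $\varepsilon(z)\le\eta$, so that $Z$ is good with probability at least $15/16$. Conditional independence gives
$$1-\varepsilon(z)=\sum_{y\in\{0,1\}}Q\{Y=y\mid z\}\,Q\{V\in y+2\mathbb Z\mid z\}.$$
Each good $z$ therefore has a unique *type* $y(z)$ with $Q\{V\in y(z)+2\mathbb Z\mid z\}\ge1-\eta$. Moreover, $Q\{Y\ne y(z)\mid z\}\le\eta/(1-\eta)\le2\eta$.

Suppose that some $s$ cells each lack good points of some type. The corresponding $s$ symbols (cell, missing type) have uniform mass $1/4$, but $Q$-mass at most $1/16+2\eta\le1/8$. The uniformity test would then accept with probability at most $\delta$. Hence at least $s$ cells contain good points of both types, and these points form a ladder. $\square$

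### C.4 Tests for Examples C and D

In Example C write $V=X$. Put $r=\lceil n/5\rceil$. Accept if some interval $I_g$ contains fewer than $r$ observations, and otherwise keep the first $r$ in each.

We treat the two notions of validity together.

- For conditional validity, use $E=E_1$ on $I_0$ and $s=\lfloor r/10\rfloor$. In the analysis, condition on the design.
- For validity, use $E=E_2$ on $I_0$ and $s=\lfloor cr^2\rfloor$. In the analysis, condition only on which interval contains each $Z_i$.

In either case the retained $X_i$ are conditionally independent. Let $Q_g$ be their average law in $I_g$, and $\nu_g$ its $V$-marginal. Under a null, the $Q_g$ are ordered as the intervals are. If $E$ has probability above $\alpha$, then Lemma C.1 places a ladder between $\nu_-$ and $\nu_+$, so (7) holds. All choices of $n$ below have $s\to\infty$ and $s=o(k)$.

**Example C.** Let $h$ clip its argument to $[-2k,2k]$, and let $\bar h_\pm$ be the sample means of $h(V)$ on $I_\pm$. Reject when all of the following hold.

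1. The event $E$ occurs.
2. At least $r/4$ of the $V_i$ from $I_-$ lie in $[-2k,0)$.
3. $\bar h_+-\bar h_-\le s/40$.

The variance of $\bar h_+-\bar h_-$ is always at most $8k^2/r$. Under the alternative its mean is zero, and $\mathbb P\{-2k\le V<0\}=\mathbb P\{-1\le N<0\}>1/3$. The power is thus at least $1-\beta$ once $s\sqrt r/k$ exceeds a large constant.

Suppose that a null has rejection probability above $\alpha$. Then (7) holds, and condition 2 with Chebyshev's inequality gives $\nu_-[-2k,0)\ge1/5$. Since $s\le4k$,
$$\nu_+(h)-\nu_-(h)\ge(1/5-4\eta)\,s/2\ge s/20.$$
For large $s\sqrt r/k$, condition 3 then has probability at most $\alpha$, a contradiction. Hence $n=\lceil Ak^{2/3}\rceil$ suffices with conditional validity, and $n=\lceil Ak^{2/5}\rceil$ suffices with validity.

**Example D.** Reject when all of the following hold.

1. The event $E$ occurs.
2. Every retained observation has $V'=-\mathbb 1\{V\ge0\}$ on $I_-$, $V'\in\{\pm1\}$ on $I_*$, and $V'=\mathbb 1\{V<0\}$ on $I_+$.
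3. At least $7r\eta/\alpha$ of the $V_i$ from $I_-$ lie in $[-s/2,0)$.

The threshold $7r\eta/\alpha$ is a constant. Under the alternative, condition 2 always holds, and the count in condition 3 is binomial with mean at least $crs/k$. The power is thus at least $1-\beta$ once $rs/k$ exceeds a large constant.

Suppose that a null has rejection probability above $\alpha$. Each relation in condition 2 then fails with probability at most $\log(1/\alpha)/r\le\eta$ under the corresponding $Q_g$. Using $Q_-\le_{\rm st}Q_*\le_{\rm st}Q_+$ and then (7), we get
$$\begin{aligned}Q_-\{V<0\}&\le Q_-\{V'\ge0\}+\eta\le Q_*\{V'\ge0\}+\eta\le Q_*\{V'\ge1\}+2\eta\\&\le Q_+\{V'\ge1\}+2\eta\le Q_+\{V<0\}+3\eta\le Q_-\{V<-s/2\}+7\eta.\end{aligned}$$
Thus $\nu_-[-s/2,0)\le7\eta$. By Markov's inequality, condition 3 has probability at most $\alpha$, a contradiction. Hence $n=\lceil Ak^{1/2}\rceil$ suffices with conditional validity, and $n=\lceil Ak^{1/3}\rceil$ suffices with validity. $\square$
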